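# Bayesian Optimization with Minimal Search Space Expansion

Claude

*Autonomous unpublished manuscript*

## Abstract

When the search space is unknown, Bayesian optimization can look for an $\epsilon$-maximizer of the acquisition function in balls around its $n$ observations. We determine how small these balls can be. Existing radii depend on how fast the kernel decays in space. We show that the growth of the minimal radius is set by the decay of the spectral density $S$. For every decaying radial kernel that is valid in all dimensions, and any fixed noise level $\sigma>0$, the worst-case minimal radius is asymptotic to
$$\frac1\pi\int_1^\infty \min\{\log_+(1/S(\xi)),\ \log n\}\,\frac{d\xi}{\xi^2}$$
if this quantity diverges, and is bounded otherwise. The radius is bounded for Matérn kernels, of order $\log\log n$ for Rational Quadratic kernels, and asymptotic to $(l/\pi)\sqrt{2\log n}$ for the Squared Exponential kernel with length scale $l$. Without noise, the last radius becomes $l\sqrt n$. None of the leading constants depends on the dimension.

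## 1 Introduction

Expansion has a price. An optimizer that does not know where the optimum lies must enlarge its search region, and it then has to search whatever it adds. Ha et al. [6] therefore ask that each expansion be minimal, subject to containing a point whose GP-UCB value is within $\epsilon$ of the supremum over $\mathbb R^d$. They give a radius $d_\epsilon$ for which the union of balls around the observations contains such a point. This radius tends to infinity with $n$ for every kernel, and their convergence argument uses that growth.

Their result shows that $d_\epsilon$ is sufficient. We ask which radius is necessary: *how far from the data can the nearest $\epsilon$-maximizer of the acquisition function be?*

The answer depends on how far a Gaussian process can extrapolate. The radius $d_\epsilon$ allows the correlations with all $n$ observations to add up. For rough kernels this accumulation is bounded. For very smooth kernels it is not, and the observations can predict almost perfectly at a point that is nearly uncorrelated with each of them. Our contributions are:

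- An expansion radius, computed from the spectral density, that is valid for every design;
- A lower bound with the same leading constant, attained by uniformly random points in a ball;
- A version for noisy, adaptively collected data with a growing exploration parameter; and
- For the noise-free Squared Exponential kernel, an inverse-square bound on the variance reduction and the sharp radius $l\sqrt n$.

To our knowledge, these are the first lower bounds on the expansion radius. They also exhibit a cutoff. Slightly beyond the critical distance, every design leaves the prior variance almost intact. Slightly before it, a suitable design removes almost all of it.

Section 2 reviews the background and earlier work, and Section 3 defines the problem. Section 4 gives the new radius, and Section 5 shows that it is optimal. Section 6 evaluates it for common kernels, and Section 7 concludes. All proofs are in Appendix A.

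## 2 Background and Related Work

### 2.1 Background

Let the surrogate be a zero-mean Gaussian process (GP) on $\mathbb R^d$ with covariance $k(x-x')$, scaled so that $k(0)=1$. The observation noise is $\mathcal N(0,\sigma^2)$. The data $\mathcal D_n$ consist of a design $X=(x_1,\dots,x_n)$ and values $\mathbf y$. If $\sigma=0$, the points are distinct.

Put $\mathbf G=[k(x_i-x_j)]_{ij}+\sigma^2\mathbf I$ and $\mathbf k(x)=[k(x-x_i)]_i$. The posterior mean and variance are
$$\mu_n(x)=\mathbf k(x)^T\mathbf G^{-1}\mathbf y,\qquad \sigma_n^2(x)=1-q_n(x),\qquad q_n(x)=\mathbf k(x)^T\mathbf G^{-1}\mathbf k(x).$$
We write $\lambda_{\max}$ for the largest eigenvalue of $\mathbf G^{-1}$. The GP-UCB acquisition function [13] is $\alpha=\mu_n+\sqrt\beta\,\sigma_n$. For decaying kernels it tends to $\sqrt\beta$ at infinity.

### 2.2 Related Work

Unknown search spaces have been handled by regularization or volume doubling [12], by filtering [10], and by a prescribed expansion schedule [15]. The closest results are Theorem 4.1 of Ha et al. [6] and the bounding box of Chen and Fuge [3]. Both start from $q_n(x)\le n\lambda_{\max}\max_i k(x-x_i)^2$. They therefore expand at least until $k$ has fallen to order $(n\lambda_{\max})^{-1/2}$.

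Whether extrapolation is possible at all is a classical subject. A logarithmic integral of $S$ decides whether an exactly observed half-line determines a stationary process (Krein's criterion, see [5]). Integrals of this kind also govern the existence of compactly supported functions with prescribed Fourier decay [8, 9]. Vazquez and Bect [17] study the related no-empty-ball property. Our criterion for a bounded radius belongs to this theory. What we add is the rate and the sharp constant for finitely many noisy observations at arbitrary locations in $\mathbb R^d$.

Yarotsky [18] estimates the noise-free posterior variance on a fixed interval, up to factors exponential in $n$. Stable extrapolation of analytic functions of one variable, under prescribed sampling schemes, is treated in [1, 4].

Our proofs borrow several tools:

- the Dolph–Chebyshev function of van der Maas [16], multiplied across scales in the manner of Ingham [8];
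- the relation between the gain and phase of a causal filter [2];
- Weierstrass products, as used for zero sets of the Fock space [19].

## 3 Problem Setup

Call $x$ an *$\epsilon$-maximizer* if $\alpha(x)\ge\sup_{\mathbb R^d}\alpha-\epsilon$. The *minimal expansion radius* of a data set is
$$\rho_\epsilon(\mathcal D_n)=\inf\{\operatorname{dist}(x,X): x\text{ is an $\epsilon$-maximizer}\}.$$
For fixed $k,d,\sigma,\beta,\epsilon$ and $B$, its worst case is
$$R_n=\sup\{\rho_\epsilon(\mathcal D_n):\ \mathbf y^T\mathbf G^{-1}\mathbf y\le B^2\}.$$
The constraint holds whenever $\mathbf y$ lists the values of a function with norm at most $B$ in the reproducing kernel Hilbert space (RKHS) of $k$. Values corrupted by random noise do not satisfy it with a fixed $B$. They are treated separately in Theorem 5.2.

## 4 Proposed Approach

We need one assumption on the kernel.

**Assumption 4.1.** $k(x)=\int e^{-t\|x\|^2}\,\Pi(dt)$ for a probability measure $\Pi$ on $(0,\infty)$.

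By Schoenberg's theorem [11], these are exactly the normalized continuous radial kernels that vanish at infinity and are positive definite in every dimension. They satisfy
$$k(x)=\int_{\mathbb R^d} e^{i\omega\cdot x}S(\|\omega\|)\,d\omega,\qquad S(\xi)=\int(4\pi t)^{-d/2}e^{-\xi^2/(4t)}\,\Pi(dt).$$
We also write $S$ for the radial function on $\mathbb R^d$.

**Defining $\tau(N)$.** For $1\le N\le\infty$, let
$$\tau(N)=\frac1\pi\int_1^\infty\min\{\log_+(1/S(\xi)),\ \log N\}\,\frac{d\xi}{\xi^2}.$$
As a function of $\log N$, this is nondecreasing, concave, $1/\pi$-Lipschitz, and zero at zero. Hence
$$\tau(n/\sigma^2)=\tau(n)+O(1)\ \text{ for fixed }\sigma>0,\qquad \tau(n^p)\ge p\,\tau(n)\ \text{ for }0\le p\le1.\tag{1}$$

### 4.1 Proposed Expansion Strategy

We first bound the distance beyond which the posterior is close to the prior, and then turn it into a search space.

**Proposition 4.1.** *For $\delta,\gamma\in(0,1)$ there is a finite $r_\delta(\gamma)>0$, otherwise depending only on $k$ and $d$, with the following property. For every $n$, every design, every $\sigma\ge0$ and every finite $N\ge\max\{2,n\lambda_{\max}\}$,*
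$$\operatorname{dist}(x,X)\ge(1+\delta)\tau(N)+r_\delta(\gamma)\quad\Longrightarrow\quad q_n(x)\le\gamma^2 .$$
*For the Squared Exponential and Matérn kernels, $r_\delta(\gamma)=O(\gamma^{-\eta})$ as $\gamma\to0$, for every $\eta>0$.*

**Idea of the construction.** We build a function that is close to $k(\cdot-x)$ and vanishes outside a ball around $x$. Observations outside the ball cannot detect it. Its Fourier transform has to decay like $\sqrt S$, but only until it reaches the noise floor $N^{-1/2}$. This truncated decay can be achieved with support radius about $\tau(N)$.

**Theorem 4.1.** *Suppose $\mathbf y^T\mathbf G^{-1}\mathbf y\le B^2$. With $\delta$ and $N$ as above, set*
$$\gamma=\min\Big\{\frac12,\ \frac{\epsilon}{4B},\ \Big(\frac{\epsilon}{4\sqrt\beta}\Big)^{1/2}\Big\},\qquad r=(1+\delta)\tau(N)+r_\delta(\gamma).$$
*Then*
$$|\alpha(x)-\sqrt\beta|\le\epsilon/2\quad\text{whenever }\operatorname{dist}(x,X)\ge r,\tag{2}$$
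*and the search space $\{x:\operatorname{dist}(x,X)\le r\}$ contains an $\epsilon$-maximizer.*

**Continued expansion.** A bounded radius need not stall the search. The trigger of [6] fires only if $\alpha\le m+\epsilon$ throughout the current search space, where $m$ is the best lower confidence bound at an observed point. Suppose $m<\sqrt\beta-3\epsilon/2$. Then (2) forces every point of the current space to lie within $r$ of the data. Expanding with radius $r+1$ thus gives a space containing the unit neighborhood of the old one.

## 5 Theoretical Analysis

We first show that extrapolation does succeed up to distance $\tau(n)$.

**Proposition 5.1.** *Suppose $\tau(\infty)=\infty$, and fix $\sigma\ge0$ and $\delta\in(0,1)$. There is a constant $C_\delta$ such that, if $X$ consists of $n$ independent uniform points in the ball of radius $C_\delta\log n$ about the origin, then*
$$\sup\{\sigma_n(x):\operatorname{dist}(x,X)\le(1-\delta)\tau(n)\}\to0\quad\text{in probability}.$$

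The two propositions give our main result.

**Theorem 5.1.** *Let $k$ satisfy Assumption 4.1, and fix $d\ge1$, $B\ge0$ and $0<\epsilon<\sqrt\beta$.*

1. *If $\tau(\infty)<\infty$, then $R_n$ is bounded uniformly in $n$ and $\sigma\ge0$.*
2. *If $\tau(\infty)=\infty$, then $R_n/\tau(n)\to1$ for every fixed $\sigma>0$.*

Next we consider the sampling model of [6], in which the values are noisy, the design is adaptive, and $\beta$ grows.

**Theorem 5.2.** *Let $k$ be Squared Exponential or Matérn, and fix $\sigma,\epsilon,C>0$ and $\delta\in(0,1/2)$. Let $f$ be a sample of the GP, observed with independent $\mathcal N(0,\sigma^2)$ noise.*

1. *For any sequential rule with $\|x_i\|\le n^C$, and any $\beta\le(\log n)^C$, with probability tending to one,*
$$\rho_\epsilon(\mathcal D_n)\le(1+\delta)\tau(n)+(\log n)^\delta .$$
2. *For the Squared Exponential kernel, the design of Proposition 5.1, and any $\beta\ge C^{-1}\log n$, with probability tending to one, $\rho_\epsilon(\mathcal D_n)\ge(1-\delta)\tau(n)$.*

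Finally, when $\sigma=0$, the eigenvalue $\lambda_{\max}$ is unbounded already for two points. A radius that depends on it then gives no bound in terms of $n$ alone. For the Squared Exponential kernel such a bound nevertheless exists.

**Theorem 5.3.** *Let $k(x)=\exp(-\|x\|^2/(2l^2))$.*

1. *For every dimension, design and noise level,*
$$q_n(x)\le\sum_{i=1}^n\frac{l^2}{\|x-x_i\|^2}.$$
2. *For every $\delta>0$, $q_n(x)\to0$ uniformly over dimensions, designs and points with $\operatorname{dist}(x,X)\ge l\sqrt{(1+\delta)n}$.*
3. *If $\sigma=0$ and $0<\epsilon<\min\{\sqrt\beta,\ \sqrt{B^2+\beta}-\sqrt\beta\}$, then $R_n/(l\sqrt n)\to1$.*

**Discussion.** Proposition 4.1 allows the observations to surround $x$, whereas Proposition 5.1 extrapolates from one side. Surrounding a point therefore gains nothing to first order. Both propositions concern only the posterior variance. They thus also give the worst-case reach of the low-uncertainty region of [3] at any fixed threshold.

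## 6 Evaluation on Common Kernels

The comparison in this section is analytic. As $\xi\to\infty$, the function $\log(1/S(\xi))$ is

- $O(\log\xi)$ for Matérn kernels, and for $(1+\|x\|)^{-a}$, which is a mixture of exponential kernels;
- $l\sqrt{2a}\,\xi+O(\log\xi)$ for the Rational Quadratic kernel $(1+\|x\|^2/(2al^2))^{-a}$;
- $l^2\xi^2/2+O(1)$ for the Squared Exponential kernel.

Theorems 5.1 and 5.3 then give the last column below. The middle column follows from the formula for $d_\epsilon$ in [6] and from $\lambda_{\max}\ge1/(1+\sigma^2)$. The parameters $\epsilon,\beta,B$ are fixed, and $\sigma>0$ except in the last row.

| Kernel | Radius $d_\epsilon$ of [6] | Minimal radius $R_n$ |
|---|---|---|
| Matérn | $\Omega(\log n)$ | $O(1)$ |
| $(1+\Vert x\Vert)^{-a}$ | $\Omega(n^{1/(2a)})$ | $O(1)$ |
| Rational Quadratic | $\Omega(n^{1/(4a)})$ | $\sim\frac{l\sqrt{2a}}{\pi}\log\log n$ |
| Squared Exponential | $\ge(1-o(1))\,l\sqrt{\log n}$ | $\sim\frac l\pi\sqrt{2\log n}$ |
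| Squared Exponential, $\sigma=0$ | unbounded for each $n\ge2$ | $\sim l\sqrt n$ |

The ranking of the kernels changes. The Squared Exponential kernel decays fastest and receives the smallest $d_\epsilon$, yet it needs the largest expansion.

## 7 Conclusion

The minimal expansion radius grows like a truncated logarithmic integral of the spectral density, and we have found its leading constant. The results are asymptotic: we have not optimized $r_\delta(\gamma)$, which may dominate at practical sample sizes. The lower bounds are worst-case over designs, and we do not claim that GP-UCB itself generates the extremal designs.

## References

[1] D. Batenkov, L. Demanet, H. Mhaskar. Stable soft extrapolation of entire functions. *Inverse Problems*, 2019.

[2] H. Bode. *Network Analysis and Feedback Amplifier Design*. Van Nostrand, 1945.

[3] W. Chen, M. Fuge. Adaptive expansion Bayesian optimization for unbounded global optimization. arXiv:2001.04815.

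[4] L. Demanet, A. Townsend. Stable extrapolation of analytic functions. *Found. Comput. Math.*, 2019.

[5] H. Dym, H. McKean. *Gaussian Processes, Function Theory, and the Inverse Spectral Problem*. Academic Press, 1976.

[6] H. Ha, S. Rana, S. Gupta, T. Nguyen, H. Tran-The, S. Venkatesh. Bayesian optimization with unknown search space. *NeurIPS*, 2019.

[7] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

[8] A. Ingham. A note on Fourier transforms. *J. London Math. Soc.*, 1934.

[9] T. Karvonen. Bumps and polynomials in RKHSs of translation-invariant kernels. arXiv:2102.10628.

[10] V. Nguyen, S. Gupta, S. Rana, C. Li, S. Venkatesh. Bayesian optimization in weakly specified search space. *ICDM*, 2017.

[11] I. Schoenberg. Metric spaces and completely monotone functions. *Ann. of Math.*, 1938.

[12] B. Shahriari, A. Bouchard-Côté, N. de Freitas. Unbounded Bayesian optimization via regularization. *AISTATS*, 2016.

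[13] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: no regret and experimental design. *ICML*, 2010.

[14] I. Steinwart, D. Hush, C. Scovel. An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans. Inform. Theory*, 2006.

[15] H. Tran-The, S. Gupta, S. Rana, H. Ha, S. Venkatesh. Sub-linear regret bounds for Bayesian optimisation in unknown search spaces. *NeurIPS*, 2020.

[16] G. van der Maas. A simplified calculation for Dolph–Tchebycheff arrays. *J. Appl. Phys.*, 1954.

[17] E. Vazquez, J. Bect. Pointwise consistency of the kriging predictor with known mean and covariance functions. arXiv:0912.1479.

[18] D. Yarotsky. Examples of inconsistency in optimization by expected improvement. arXiv:1109.1320.

[19] K. Zhu. *Analysis on Fock Spaces*. Springer, 2012.

## Appendix A: Proofs of the Propositions and Theorems

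### A.1 Background

**The spectral weight.** The function $s\mapsto S(\sqrt s)$ is the Laplace transform of a positive measure, so it is log-convex. Hence $g(s)=-\log S(\sqrt s)$ is smooth, increasing and concave on $(0,\infty)$, and it tends to infinity. Define
$$\Lambda(\xi)=\tfrac12\big(g(1+\xi^2)-g(1)\big),\qquad \Lambda_N=\min\{\Lambda,\tfrac12\log N\}.$$
Then $\Lambda(0)=0$ and $0\le\Lambda'(\xi)\le g'(1)\xi$ for $\xi\ge0$. Since $0\le g(1+\xi^2)-g(\xi^2)\le g'(1)$ for $\xi\ge1$,
$$e^{-2\Lambda(\xi)}\le S(\xi)/S(1)\quad(\xi>0),\qquad e^{2\Lambda(\xi)}S(\xi)\le C\quad(\xi\ge1).\tag{3}$$
It follows that, uniformly in $N$,
$$\tilde\tau(N):=\frac2\pi\int_0^\infty\frac{\Lambda_N(\xi)}{\xi^2}\,d\xi=\tau(N)+O(1).\tag{4}$$

**Fourier transforms.** We write $\check u(x)=\int u(\omega)e^{i\omega\cdot x}d\omega$. We use the Paley–Wiener–Schwartz theorem [7, Theorem 7.3.1]: an entire function on $\mathbb C^d$ bounded by $Ce^{r\|\operatorname{Im}\zeta\|}$ is the Fourier transform of a distribution supported in the closed ball of radius $r$.

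### A.2 Proof of Proposition 4.1

**Step 1: Decomposing the weight.** Let $w_b(\xi)=b-\sqrt{(b^2-\xi^2)_+}$. For $a>0$,
$$\min\{\xi^2,a^2\}=\frac4\pi\int_0^a w_b(\xi)\,\frac{b\,db}{\sqrt{a^2-b^2}}.\tag{5}$$
Indeed, the term $b$ in $w_b$ contributes $a^2$. For $\xi<a$, the square root contributes
$$\frac2\pi\int_{\xi^2}^{a^2}\sqrt{\frac{s-\xi^2}{a^2-s}}\,ds=a^2-\xi^2.$$
The mixing measure in (5) has mass $4a/\pi$, which equals $\frac2\pi\int_0^\infty\min\{\xi^2,a^2\}\xi^{-2}d\xi$.

As a function of $\xi^2$, the weight $\Lambda_N$ is concave, Lipschitz, zero at zero and eventually constant. It is therefore a positive mixture of the functions $\min\{\xi^2,a^2\}$. By (5), there is a positive measure $m$ of bounded support with
$$\Lambda_N(\xi)=\int w_b(\xi)\,m(db),\qquad m((0,\infty))=\tilde\tau(N).$$

Fix $A\ge1$. We have $w_b(A)=b$ for $b<A$, and $w_b(A)\ge A^2/(2b)$ for $b\ge A$. Therefore
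$$\int_{b<A}b\,m(db)\le\Lambda(A),\qquad \int_{b\ge A}\frac{A^2}{b}\,m(db)\le2\Lambda(A).\tag{6}$$

**Step 2: A multiplier with small support.** For $j\ge0$, put $b_j=A(1+\delta)^j$ and $m_j=m([b_j,b_{j+1}))$. For the finitely many $j$ with $m_j>0$, define
$$r_j=(1+\delta)m_j+\frac1{b_j},\qquad h_j(s)=\frac{\cos\big(r_j\sqrt{s-b_j^2}\big)}{\cosh(r_jb_j)},\qquad H(\zeta)=\prod_jh_j(\zeta\cdot\zeta).$$
The function $H$ is entire on $\mathbb C^d$. For any complex vector $z$,
$$2(\operatorname{Im}\sqrt{z\cdot z})^2=|z\cdot z|-\operatorname{Re}(z\cdot z)\le2\|\operatorname{Im}z\|^2.$$
Apply this to $z=(\zeta,ib_j)$. It shows that $H$ is the transform of a distribution supported in the ball of radius
$$\sum_jr_j\le(1+\delta)\tilde\tau(N)+2/\delta.\tag{7}$$

By convexity, $\log\cosh(rv)\le(v/b)\log\cosh(rb)$ for $0\le v\le b$. Also $\log\cosh(rb)\ge rb-1$. Taking $v=\sqrt{(b_j^2-\xi^2)_+}$ gives, for real $\xi$,
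$$|h_j(\xi^2)|\le\exp\big(-(1+\delta)m_jw_{b_j}(\xi)\big).$$
The ratio $w_b/b$ is nonincreasing in $b$, so $w_b\le(1+\delta)w_{b_j}$ for $b\in[b_j,b_{j+1})$. Using $w_b\le b$, (6) and (3), we obtain for $\omega\in\mathbb R^d$
$$|H(\omega)|\le e^{\Lambda(A)-\Lambda_N(\|\omega\|)}\le e^{\Lambda(A)}\Big(\sqrt{S(\|\omega\|)/S(1)}+N^{-1/2}\Big).\tag{8}$$

**Step 3: Inverting the multiplier at low frequencies.** The function $h_j$ has order $1/2$, satisfies $h_j(0)=1$, and has only real zeros $s_{jp}\ge b_j^2$. Hadamard's factorization gives
$$h_j(s)=\prod_p\Big(1-\frac{s}{s_{jp}}\Big),\qquad \sum_p\frac1{s_{jp}}=-h_j'(0)=\frac{r_j\tanh(r_jb_j)}{2b_j}\le\frac{r_j}{2b_j}.$$
Since $|1-z|^{-1}\le e^{2|z|}$ for $|z|\le1/2$, we get $|1/h_j(s)|\le\exp(|s|r_j/b_j)$ for complex $|s|\le A^2/2$.

By (6), $A^2\sum_jr_j/b_j\le8\Lambda(A)+2/\delta$. Hence $|1/H|\le e^{4\Lambda(A)+1/\delta}$ on the complex ball of radius $A/\sqrt2$. By Cauchy's estimates, the derivatives of $1/H$ of order at most $M$ are bounded by $C_Me^{4\Lambda(A)}$ on the real ball of radius $A/2$. Here and below, $C_M$ depends only on $M,d,\delta$ and $k$.

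**Step 4: The test function.** Let $\psi$ be smooth and supported in $\|\omega\|\le A/2$, and put $u=\psi/H$. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in the open unit ball and equal to one on the ball of radius $1/2$. For $L\ge1$, split $u=u_0+u_1$, where $\check u_0=\check u\,\chi(\cdot/L)$.

The function $\check u_1$ vanishes for $\|x\|\le L/2$. The Cauchy–Schwarz inequality and Plancherel's theorem give, with multi-indices $\nu,\nu'$,
$$\|u_1\|_1+\|u_1\|_2\le C\sum_{|\nu|\le d}\|\partial^\nu\check u_1\|_2\le C_ML^{-M}\sum_{|\nu|\le d,\ |\nu'|=M}\|\partial^{\nu'}(\omega^\nu u)\|_2 .$$
By Step 3,
$$\|u_1\|_1+\|u_1\|_2\le C_ML^{-M}A^{2d}e^{4\Lambda(A)}\|\psi\|_{C^M}.\tag{9}$$
Set $\varphi=u_0H=\psi-u_1H$. Then $\check\varphi$ is smooth and vanishes for $\|x\|\ge L+\sum_jr_j$.

**Step 5: Duality.** Suppose $\operatorname{dist}(x,X)\ge L+\sum_jr_j$. We have
$$\sqrt{q_n(x)}=\max\{\mathbf a^T\mathbf k(x):\mathbf a^T\mathbf G\mathbf a=1\}.$$
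For such a vector $\mathbf a$, let $P(\omega)=\sum_pa_pe^{i\omega\cdot(x_p-x)}$. Then
$$\int|P|^2S\le1,\qquad |P|\le\sqrt{n\lambda_{\max}}\le\sqrt N,\qquad\int P\varphi=\sum_pa_p\check\varphi(x_p-x)=0 .$$
Consequently
$$\mathbf a^T\mathbf k(x)=\int PS=\int P(S-\psi)+\int Pu_1H.$$
By (8), the last integral has modulus at most $e^{\Lambda(A)}(S(1)^{-1/2}\|u_1\|_2+\|u_1\|_1)$. With (9), this yields
$$\sqrt{q_n(x)}\le\Big(\int\frac{|S-\psi|^2}{S}\Big)^{1/2}+C_ML^{-M}A^{2d}e^{5\Lambda(A)}\|\psi\|_{C^M}.\tag{10}$$
The right side does not involve $n$, $N$, $\sigma$ or the design.

The function $1/S$ is locally bounded and $\int S^2/S=1$. We can therefore choose $\psi\in C_c^\infty$, and then $A$, so that the first term is at most $\gamma/2$. We then choose $L$ so that the second term is at most $\gamma/2$. Together with (7) and (4), this proves the first claim, with $r_\delta(\gamma)=L+2/\delta+C$.

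For the Squared Exponential and Matérn kernels, every derivative of $S$ is bounded. Take $\psi=S\,\chi(2\,\cdot/A)$, so that $\|\psi\|_{C^M}\le C_M$. The square of the first term in (10) is at most $\int_{\|\omega\|>A/4}S$. This is at most $\gamma^2/4$ for $A=C\sqrt{\log(2/\gamma)}$ in the Squared Exponential case, and for $A$ polynomial in $1/\gamma$ in the Matérn case.

In both cases $A^{2d}e^{5\Lambda(A)}\le C\gamma^{-C}$, with $C$ independent of $M$. Thus $L=C_M\gamma^{-(C+1)/M}$ suffices, and $M$ is arbitrary. ∎

### A.3 Proof of Theorem 4.1

By the Cauchy–Schwarz inequality, $|\mu_n|\le B\sqrt{q_n}$. Also $0\le1-\sigma_n\le q_n$. Proposition 4.1 now gives (2).

The last step follows the idea of [6]. The compact set $\{\operatorname{dist}(\cdot,X)\le r\}$ contains a point at distance exactly $r$ from $X$, where $\alpha\ge\sqrt\beta-\epsilon/2$. Outside the set, $\alpha\le\sqrt\beta+\epsilon/2$. Any maximizer of $\alpha$ over the set is therefore an $\epsilon$-maximizer. ∎

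### A.4 Proof of Proposition 5.1

We construct a linear predictor with small error. Constants may depend on $k,d,\sigma$ and $\delta$.

**Step 1: An elementary filter.** We claim that there is a finite real signed measure $\kappa$ on some interval $[0,T]$ whose transform $U(\xi)=\int e^{-i\xi t}\kappa(dt)$ satisfies, for all real $\xi$,
$$\operatorname{Re}U(\xi)\le\mathbf 1\{|\xi|>1\},\qquad|U(\xi)-ic\xi|\le C|\xi|^3,\qquad\text{with } c\ge\frac2\pi\Big(1-\frac\delta4\Big).\tag{11}$$

Let $s(\xi)=(\sin\xi/\xi)^2$. This is the transform of an even, compactly supported density, and $s(\xi)<s(1)$ exactly when $|\xi|>1$. The function $v\mapsto\mathbf 1\{v<s(1)\}(1-v)^{-2}$ is bounded and lower semicontinuous on $[0,1]$. It is thus the pointwise limit of uniformly bounded polynomials $Q_j$ lying below it.

The functions $F_j=(1-s)^2Q_j(s)$ satisfy $F_j\le\mathbf 1\{|\xi|>1\}$ and $|F_j|\le C\min\{\xi^4,1\}$. By dominated convergence, $\int_0^\infty F_j\,\xi^{-2}d\xi\to1$. Fix $F=F_j$ with
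$$c:=\frac2\pi\int_0^\infty\frac{F(\xi)}{\xi^2}\,d\xi\ge\frac2\pi\Big(1-\frac\delta4\Big).$$

As a polynomial in $s$, the function $F$ has the form $\int\cos(\xi t)\,\kappa(dt)$ for a measure $\kappa$ of the required kind. So $\operatorname{Re}U=F$. The identity $t=\frac2\pi\int_0^\infty(1-\cos\xi t)\xi^{-2}d\xi$ and $F(0)=0$ give $\int t\,\kappa(dt)=-c$. Hence $\operatorname{Im}U(\xi)=c\xi+O(|\xi|^3)$, which proves (11).

**Step 2: Combining scales.** Let $N=n^{1-\delta/4}$. For a fixed $A\ge1$, define
$$V(\xi)=\int_A^\infty U(\xi/b)\,d\Lambda_N(b),\qquad\Delta=c\int_A^\infty\frac{d\Lambda_N(b)}{b}.$$
From (11) and $\Lambda'(b)\le Cb$,
$$\operatorname{Re}V(\xi)\le\Lambda_N(|\xi|)\,\mathbf 1\{|\xi|>A\},\qquad|V(\xi)-i\Delta\xi|\le C|\xi|^3/A.\tag{12}$$
Integration by parts gives $\Delta=\frac{c\pi}2\tilde\tau(N)-O(A)$. By (1), (4) and $\tau(n)\to\infty$, for large $n$ we have
$$(1-\delta)\tau(n)+1\le\Delta\le C\log n.$$

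For $0\le r\le\Delta$, put $W_r=\exp(rV/\Delta)$. By (12), $|W_r|\le\sqrt N$.

The function $V$ is the transform of a real signed measure on $[0,T]$ with total variation at most $C\log n$, where $C$ does not depend on $A$. Truncate the exponential series for $W_r$ at degree $J=\lceil C'\log n\rceil$. For $C'$ large, the result $\widetilde W_r$ satisfies $|\widetilde W_r-W_r|\le1/n$ on $\mathbb R$. It is the transform of a real signed measure $\kappa_r$ on $[0,JT]$.

Choose $C_\delta$, independently of $A$, so that $L:=C_\delta\log n\ge JT+1$. Let $\mathcal B$ be the ball of radius $L$ about the origin.

**Step 3: Prediction from the whole ball.** Let $\|x\|\le L-1+\Delta$. Write $x=\|x\|v$ with $v$ a unit vector, and put $r=(\|x\|-L+1)_+$ and $x'=x-rv$. For a smooth probability density $\chi$ supported in the unit ball, define
$$p_x(z)=\int\chi(z-x'+tv)\,\kappa_r(dt).$$
Since $\|x'-tv\|\le L-1$ for $0\le t\le JT$, the function $p_x$ is supported in $\mathcal B$. Moreover
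$$\check p_x(\omega)=e^{i\omega\cdot x'}\check\chi(\omega)\widetilde W_r(\omega\cdot v),\qquad\text{so}\qquad\|p_x\|_2^2\le4N\|\chi\|_2^2.$$

Under the prior, the root mean square error of $\int p_xf$ as a predictor of $f(x)$ is $\|e^{i\omega\cdot x}-\check p_x\|_{L^2(S)}$. This is at most
$$\|1-\check\chi\|_{L^2(S)}+\frac1n+\Big\|\check\chi\,\big(1-e^{-ir\omega\cdot v}W_r(\omega\cdot v)\big)\Big\|_{L^2(S)}.$$
For $\|\omega\|\le A$, use (12) and the inequality $|1-e^z|\le\min\{2,|z|\}$, valid for $\operatorname{Re}z\le0$. For $\|\omega\|>A$, use $|W_r(\omega\cdot v)|\le e^{\Lambda(\|\omega\|)}$ and (3). The square of the last norm is then at most
$$\int\min\{2,C\|\omega\|^3/A\}^2S\,d\omega+C\int_{\|\omega\|>A}|\check\chi|^2d\omega,$$
which tends to zero as $A\to\infty$.

Given $\eta>0$, first choose $\chi$ concentrated near the origin, and then choose $A$ large. For large $n$, the error is at most $\eta$ for all $\|x\|\le L-1+\Delta$.

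**Step 4: Prediction from $n$ noisy values.** Let the $x_i$ be independent and uniform in $\mathcal B$. Consider the estimator
$$\frac{|\mathcal B|}n\sum_ip_x(x_i)y_i.$$
Let $e(x)$ be its mean square distance from $\int p_xf$, given the design. The variance formula for an average of independent Hilbert-space-valued variables gives
$$\mathbb E\,e(x)\le(1+\sigma^2)\,|\mathcal B|\,\|p_x\|_2^2/n=O(n^{-\delta/4}\log^dn).$$
The posterior mean is the best linear predictor, so $\sigma_n(x)\le\eta+\sqrt{e(x)}$.

The function $\sigma_n$ is 1-Lipschitz for the metric $\sqrt{2-2k(x-z)}$. In this metric, the ball $\|x\|\le L-1+\Delta$ has an $\eta$-net with $O(\log^dn)$ points. By Markov's inequality and a union bound over the net, $\sigma_n\le3\eta$ on the whole ball with probability tending to one.

This ball contains every point within $(1-\delta)\tau(n)$ of $X$. The law of the design does not depend on $\eta$, so the proposition follows. ∎

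### A.5 Proof of Theorem 5.1

Part 1 follows from Theorem 4.1 and $\tau(N)\le\tau(\infty)$.

For part 2, note that $\lambda_{\max}\le\sigma^{-2}$. Theorem 4.1 and (1) give $R_n\le(1+\delta)\tau(n)+O(1)$ for every $\delta\in(0,1)$.

For the lower bound, take $\mathbf y=0$. Then $\alpha=\sqrt\beta\,\sigma_n$ and $\sup\alpha=\sqrt\beta$. Every $\epsilon$-maximizer therefore has $\sigma_n\ge1-\epsilon/\sqrt\beta>0$. By Proposition 5.1, for all large $n$ some design has no such point within distance $(1-\delta)\tau(n)$. Now let $\delta\to0$. ∎

### A.6 Proof of Theorem 5.2

**Part 1.** Fix $x$. Given the past and $x_t$, the increment $\mu_t(x)-\mu_{t-1}(x)$ is centered Gaussian with variance $q_t(x)-q_{t-1}(x)$. Hence $\exp(\lambda\mu_t(x)-\lambda^2q_t(x)/2)$ is a martingale of mean one for each real $\lambda$. It follows that
$$\Pr\{|\mu_n(x)|>\epsilon/8,\ q_n(x)\le\gamma^2\}\le2\exp\big(-\epsilon^2/(128\gamma^2)\big).\tag{13}$$
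Take $\gamma=(\log n)^{-1-C}$. The right side of (13) is then smaller than any power of $1/n$, and $\sqrt\beta\,\gamma^2\le\epsilon/4$ for large $n$.

The supremum of $|f|$ over $\|x\|\le n^C$ and the largest noise variable are $O(\sqrt{\log n})$ in probability. So, with probability tending to one, $\|\mathbf y\|_\infty\le n$, and hence $\|\mathbf G^{-1}\mathbf y\|_1\le n^2/\sigma^2$.

The kernel is Hölder continuous and decays at least exponentially. On the event above, this has two consequences:

- $|\mu_n|\le\epsilon/4$ outside the ball of radius $n^C+n$.
- That ball has a deterministic net, of polynomial size and mesh at most one, such that $\mu_n$ differs by at most $\epsilon/8$ between any point and its nearest net point.

Apply Proposition 4.1 and (13) at the net points. With probability tending to one, both $|\mu_n(x)|\le\epsilon/4$ and $q_n(x)\le\gamma^2$ hold whenever
$$\operatorname{dist}(x,X)\ge(1+\delta)\tau(n/\sigma^2)+r_\delta(\gamma)+1.$$
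Thus (2) holds with this radius, and we conclude as in A.3. The last claim of Proposition 4.1 gives $r_\delta(\gamma)=o((\log n)^\delta)$, which with (1) proves part 1.

**Part 2.** The points within $(1-\delta)\tau(n)$ of $X$ lie in a fixed ball $\mathcal B'$ of radius $O(\log n)$. By conditional Jensen's inequality and the standard Gaussian maximal inequality,
$$\mathbb E\sup_{\mathcal B'}|\mu_n|\le\mathbb E\sup_{\mathcal B'}|f|=O(\sqrt{\log\log n}).$$
With Proposition 5.1, this shows that $\alpha/\sqrt\beta\to0$ in probability, uniformly over those points. Since $\sup\alpha\ge\sqrt\beta\to\infty$, none of them is an $\epsilon$-maximizer, with probability tending to one. ∎

### A.7 Proof of Theorem 5.3

Rescale so that $l=1$. Noise only decreases $q_n$, so we may take $\sigma=0$.

The RKHS of $k$ consists of the functions $h(x)=e^{-\|x\|^2/2}F(x)$, where $F$ is entire, real on $\mathbb R^d$, and
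$$\|h\|^2=\mathbb E|F(Z)|^2<\infty.$$
Here $Z$ has independent standard complex Gaussian coordinates, with $\mathbb E|Z_j|^2=1$ [14].

For parts 1 and 2, translate so that $x=0$. The function $k$ corresponds to $F=1$. By orthogonal projection, every nonzero $h$ that vanishes on $X$ satisfies
$$\sigma_n^2(0)\ge h(0)^2/\|h\|^2,\qquad q_n(0)\le\|h-k\|^2.\tag{14}$$

**Part 1.** Let $s=\sum_i\|x_i\|^{-2}$. We may assume $s<1$. Put
$$t_i(z)=\frac{z\cdot x_i}{\|x_i\|^2},\qquad F=\prod_i(1-t_i)e^{t_i},\qquad Y=\sum_i|t_i(Z)|^2.$$
Then $F(0)=1$, and $F$ vanishes on $X$. For complex $w$,
$$|(1-w)e^w|^2=(1-2\operatorname{Re}w+|w|^2)e^{2\operatorname{Re}w}\le e^{|w|^2},$$
so $|F(Z)|^2\le e^Y$.

The variable $Y$ is a nonnegative Hermitian form in $Z$ whose eigenvalues $\lambda_j$ sum to $s$. For $0<p<1/s$,
$$\mathbb Ee^{pY}=\prod_j(1-p\lambda_j)^{-1}\le(1-ps)^{-1}.\tag{15}$$
With $p=1$, (14) gives $\sigma_n^2(0)\ge1-s$, as required.

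**Part 2.** Now $s\le1/(1+\delta)$. Fix $p\in(1,1+\delta)$ and $\eta>0$. We claim that some real polynomial $P$ satisfies
$$|e^{-w}P(w)-1|\le\eta\,e^{p|w|}\qquad(w\in\mathbb C).\tag{16}$$

Consider the Banach space of continuous functions $u$ on $\mathbb C$ with $u(w)e^{-p|w|}\to0$ at infinity, under the norm $\sup|u(w)|e^{-p|w|}$. The map $\lambda\mapsto e^{\lambda w}$ is holomorphic from the disc $|\lambda|<p$ into this space. Suppose a continuous functional annihilates every $w^je^{-w}$. Applied to this map, it gives a holomorphic function that vanishes to infinite order at $\lambda=-1$, and hence also vanishes at $\lambda=0$. So the functional annihilates the constant $1$. The Hahn–Banach theorem now gives (16), and we may replace the coefficients of $P$ by their real parts.

Let $T=\frac12\sum_it_i^2$, and evaluate all functions at $Z$. Then $|T|\le Y/2$, so (15) and (16) give
$$\mathbb E|e^{-T}P(T)-1|^2\le\frac{\eta^2}{1-p/(1+\delta)}.$$

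Take any sequence of admissible designs and dimensions with $n\to\infty$. We have $\mathbb E\sum_i|t_i|^3=O(n^{-1/2})$, and $|\log(1-t)+t+t^2/2|\le|t|^3$ for $|t|\le1/2$. Therefore $Fe^T\to1$ in probability. Since $T$ is bounded in probability, $(F-e^{-T})P(T)\to0$ in probability as well.

The squared modulus of this variable is at most $C_Pe^{pY}$. This bound is uniformly integrable, by (15) with an exponent between $p$ and $1+\delta$. The convergence therefore holds in $L^2$.

Apply (14) to the entire function $F\,P(T)$, which vanishes on $X$. We obtain
$$\limsup_n q_n(0)\le\frac{\eta^2}{1-p/(1+\delta)}.$$
Letting $\eta\to0$ proves part 2.

**Part 3.** Part 2 and the argument of A.3 give $\limsup R_n/\sqrt n\le1$.

For the lower bound, fix $\delta\in(0,1/2)$ and write $x=(x^1,x^\perp)$. Take $x_j=jte_1$ for $j=1,\dots,n$, and let $t\to0$. By divided differences, the span of the functions $k(\cdot-x_j)$ converges to the span of $(x^1)^je^{-\|x\|^2/2}$, $0\le j<n$. The corresponding projections converge in operator norm. Hence, uniformly in $x$,
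$$q_n(x)\to e^{-\|x^\perp\|^2}\Pr\{\operatorname{Poisson}((x^1)^2)<n\}.$$
Choose $t\le1/n$ so small that the error is at most $1/n$. By Chebyshev's inequality,
$$q_n(x)=e^{-\|x^\perp\|^2}+o(1)\quad\text{uniformly for }|x^1|\le(1-\delta)\sqrt n.\tag{17}$$

If $d=1$, take $\mathbf y=0$. By (17) and $\epsilon<\sqrt\beta$, for large $n$ no $\epsilon$-maximizer lies in $|x|\le(1-\delta)\sqrt n$.

If $d\ge2$, put $z=(1-\delta)\sqrt n\,e_1$ and $y_j=Bk(x_j-z)$. Then $\mathbf y^T\mathbf G^{-1}\mathbf y=B^2q_n(z)\le B^2$, and
$$\|\mu_n-Bk(\cdot-z)\|_\infty\le B\sigma_n(z)\to0.$$
For $v\perp e_1$, (17) gives
$$\alpha(z+v)=Be^{-\|v\|^2/2}+\sqrt\beta\,\sqrt{1-e^{-\|v\|^2}}+o(1).$$
Optimizing over $v$ shows that $\sup\alpha\ge\sqrt{B^2+\beta}-o(1)$. On the other hand, $\alpha\le\sqrt\beta+o(1)$ on the ball $\|x\|\le(1-2\delta)\sqrt n$. By the condition on $\epsilon$, this ball contains no $\epsilon$-maximizer for large $n$.

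In both cases $X$ lies in the unit ball, so $R_n\ge(1-2\delta)\sqrt n-1$ for large $n$. Letting $\delta\to0$ completes the proof. ∎
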